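# Range and predicate queries on the second moment of general update streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to estimate, within $\epsilon F_2$, the part of the second moment $F_2$ that falls in a set named after the stream has ended. Streams are general and have polynomial size, and the failure probability is $\delta\in[1/n,1/3]$. For intervals, and for the corresponding quantiles, the space is $\Theta(\epsilon^{-2}\log^2 n\log\frac1\delta)$ bits when $n^{-1/3}\le\epsilon\le1/\log n$. We then consider an arbitrary finite family of predicates on an attribute, assuming that $\epsilon$ is small enough for the family and that each attribute value has enough items. The overhead over plain $F_2$ estimation lies between $\Omega(\sqrt Q)$ and $O(Q)$, where $Q$ is the one-way *quantum* communication complexity of the predicates, with shared EPR pairs. The algorithms are classical, and the lower bounds hold for all randomized one-pass algorithms.

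## 1 Introduction

A system that monitors a stream often learns what it wants to ask only after the data has gone by. An operator who compares two days of network traffic may find that the sum of squared changes is large, and then ask how much of it comes from one block of addresses. A query optimizer may need a self-join size under a selection condition that arrives with the query. If the condition is known in advance, one filters the stream and applies the AMS sketch [1]. This paper asks what it costs to name the condition afterwards.

Ganguly, Singh and Shankar [7] carried the dyadic intervals technique over to general streams, where frequencies of opposite signs can cancel inside an interval. To find $F_2$-based frequent items, they multiply the frequencies by random signs and keep a CountSketch at each dyadic level. Frequent items have since been found in optimal space with fast retrieval [17]. The conclusion of [7] also names absolute range sums and absolute quantiles, which that paper does not develop. We treat the $F_2$-based versions of these two problems, and then pass from ranges to arbitrary predicates.

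*Data streaming model.* A stream over $[1,n]$ is a sequence of records $(i,\Delta)$ with $\Delta\in\mathbb Z$. The frequency $f_i$ is the sum of the updates to $i$, and may be negative. A stream is *legal* if the number of records and $\sum|\Delta|$ are both at most $n^{18}$. Any larger constant exponent gives the same results. We write $F_2(I)=\sum_{i\in I}f_i^2$ and $F_2=F_2([1,n])$.

An algorithm makes one pass. For each fixed legal stream and each fixed query, it must be correct with probability at least $1-\delta$. Our upper bounds count the random seeds. Our lower bounds allow free access to a random string and to the position in the stream.

*Conventions.* (a) We assume that $n$ is large, that $f\ne0$ and that $1/n\le\delta\le1/3$. For range problems, $n$ is a power of two. (b) We put $K=\epsilon^{-2}\log(1/\delta)$. (c) The number $\epsilon_0>0$ and the constants hidden in $O$ and $\Omega$ are absolute. (d) The symbol $\preceq$ is the positive semidefinite order. For a nonnegative vector $w$, $w(S)$ is its sum over $S$ and $|w|$ is its total sum.

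*Problem definitions.*

1. $\mathrm{RangeSum}_2(\epsilon)$: given an interval $I$, estimate $F_2(I)$ within $\epsilon F_2$.
2. $\mathrm{Quantile}_2(\epsilon)$: given $\varphi\in[0,1]$, return $t$ with $F_2([1,t-1])\le(\varphi+\epsilon)F_2$ and $F_2([1,t])\ge(\varphi-\epsilon)F_2$.
3. $\mathrm{PredicateSum}_2(\mathcal S,\epsilon)$: an item is a pair consisting of an attribute value in a finite set $U$ and an identifier in $[1,N]$, so that $n=|U|N$. The family $\mathcal S$ consists of subsets of $U$, at least one of which differs from $\emptyset$ and $U$. Given $S\in\mathcal S$, estimate $F_2(S):=F_2(S\times[1,N])$ within $\epsilon F_2$.

In the third problem we always assume that
$$N\ge10^4\,\epsilon^{-2}\ln n. \tag{1}$$

*Contributions.* Estimating $F_2$ itself takes $\Theta(K\log n)$ bits [1, 13, 15]. We measure the overhead over this quantity.

For ranges the overhead is $\Theta(\log n)$. Precisely, for $n^{-1/3}\le\epsilon\le1/\log n$, both $\mathrm{RangeSum}_2$ and $\mathrm{Quantile}_2$ have space complexity
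$$\Theta(K\log^2n)\ \text{bits}$$
(Theorems 1 and 3). For constant $\delta$, the best range sum bounds we know from earlier work are $\Omega(\epsilon^{-2}\log n)$ and $O(\epsilon^{-2}\log^3n)$, so both sides improve.

For general predicates, let $Q(\mathcal S)$ be the number of qubits that a holder of $u\in U$ must send for a holder of $S\in\mathcal S$ to decide whether $u\in S$, when the two share EPR pairs. Under (1), the space complexity of $\mathrm{PredicateSum}_2(\mathcal S,\epsilon)$ lies between
$$\Omega\big(\sqrt{Q(\mathcal S)}\;K\log n\big)\qquad\text{and}\qquad O\big(Q(\mathcal S)\,K\log n\big)\ \text{bits}$$
(Theorems 2 and 4). The lower bound holds for all $\epsilon\le\epsilon_0$. The upper bound holds below a threshold $\epsilon_{\mathcal S}$ that depends on the family and may be very small. At high accuracy, the overhead of this classical streaming problem is therefore polynomially equivalent to a quantum communication complexity, for every family.

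Both lower bounds rest on one fact. The log-determinant of the covariance of a sketch is concave in the input variances, and every query that the sketch can answer forces curvature in one direction.

## 2 Review

### 2.1 Review: range and subset queries

In strict streams, $F_1$-based range sums are linear in $f$ and are handled by dyadic intervals [6, 20]. For rank and quantile queries in that setting, Bulánek et al. [4] obtain an upper bound of about $\epsilon^{-1}\log^{3/2}n$ words and a lower bound of about $\epsilon^{-1}\log n$ words. They treat other linear queries by matrix factorization. Our queries are quadratic in $f$.

The closest earlier work is by Braverman, Krauthgamer and Yang [3]. For every set system, they characterize the space for multiplicative estimates of subset $\ell_0$ and $\ell_1$ norms in insertion-only streams, up to polylogarithmic factors. For additive error in turnstile streams and $p\le2$, they give a polylogarithmic algorithm that does not depend on the set system. Woodruff, Xie and Zhou [21] treat $p>2$ by sampling.

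We will use the sampler of Jayaram and Woodruff [12]. It takes $O(\log^3n)$ bits, fails with probability at most $1/3$, and otherwise returns $i$ with probability $f_i^2/F_2\pm n^{-3}$. Taking $O(\epsilon^{-2})$ samples gives the earlier upper bound quoted above.

Reductions from turnstile algorithms to linear sketches begin with Li, Nguyen and Woodruff [18]. Hosseini, Lovett and Yaroslavtsev [11] use many random blocks of updates. Jiang, Liu and Yu [14] obtain sketches of small dimension for smooth problems on polynomial-length streams, and Gribelyuk et al. [10] pass from integer to real sketches. Our Lemma 2 is a variant of these results. We prove it directly, in the form we need.

### 2.2 Review: sketches

Let $\xi$ be a vector of 4-wise independent signs and let $X$ be a symmetric matrix. The calculation of [1] gives
$$\mathsf E[\xi^TX\xi]=\operatorname{tr}X,\qquad \mathsf{Var}[\xi^TX\xi]\le2\operatorname{tr}X^2. \tag{2}$$
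In particular, $\mathsf E[(\xi^TX\xi)^2]\le3(\operatorname{tr}X)^2$ when $X\succeq0$.

A CountSketch table [5] of height $B$ is a matrix $H$ that sends each coordinate to one of $B$ buckets with a sign. Buckets are pairwise independent and signs are 4-wise independent. For $\hat y=H^THy$ and any $z$, the estimate $z^T\hat y$ has mean $z^Ty$ and variance at most $2\|z\|^2\|y\|^2/B$. Thus
$$\mathsf E[\hat y]=y,\qquad \mathsf E[\hat y\hat y^T]\preceq yy^T+\tfrac2B\|y\|^2I. \tag{3}$$

### 2.3 Review: one-way quantum communication

Alice holds $u$, Bob holds $S$, and they share any finite number of EPR pairs. Alice sends one message, and Bob must decide whether $u\in S$ with error at most $1/3$. The least number of qubits in the message is $Q(\mathcal S)$. It satisfies $1\le Q(\mathcal S)\le\lceil\log|U|\rceil$. A *state* is a positive semidefinite matrix of trace one. We use two standard facts.

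**Fact A.** *A protocol with $Q$ qubits yields a power of two $D$, real $D\times D$ states $\rho_u\preceq4^QI/D$, and real matrices $0\preceq M_S\preceq I$, such that $|\operatorname{tr}(M_S\rho_u)-1_S(u)|\le1/3$.*

Here $\rho_u$ is the joint state of the message and Bob's halves of the pairs. Its average under the $4^Q$ Pauli operators on the message is $I/D$, and one term of this average is $4^{-Q}\rho_u$. To make the matrices real, replace $X_1+iX_2$ by $\left(\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\right)$ and halve the states.

**Fact B** (remote state preparation, see [2]). *Let $D$ be a power of two. If Alice knows a $D\times D$ state $\rho\preceq2^kI/D$, she can give Bob a copy by sending $k+4$ bits, with failure probability at most $e^{-10}$.*

She applies the test $2^{-k}D\rho^T$ to her halves of $10\cdot2^k$ maximally entangled states. Each test succeeds with probability $2^{-k}$, and then leaves Bob's half in state $\rho$. She sends the index of a success.

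## 3 Algorithm Multi-Height CountSketch

In this section we describe the structure on which our algorithms are built. Let $V$ be a matrix whose entries are linear in $f$ and which satisfies $\operatorname{tr}VV^T=F_2$. Put $\rho=VV^T/F_2$. A query is a symmetric matrix $M$, and we wish to estimate $\operatorname{tr}(MVV^T)$.

The parameters are a budget $h$ and powers of two $B_0\le B_1$. For each power of two $B\in[B_0,B_1]$ we keep $\lceil h/B\rceil$ independent *units* of height $B$. A unit draws a sign vector $\xi$ and two independent tables $H,H'$, and stores $HV\xi$ and $H'V\xi$. The structure has
$$O\big(h\log(2B_1/B_0)+B_1\big)$$
counters. With $y=V\xi$, the estimate of a unit for $M$ is $(H^THy)^TM(H'^TH'y)$. The composition of random signs with CountSketch comes from [7]. Two independent sketches are used to estimate a quadratic form in [9].

At query time we are given a *guide*. This is a symmetric matrix $\Lambda$, independent of the units, such that
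$$\rho\preceq\Lambda,\qquad I/B_1\preceq\Lambda\preceq5I/B_0. \tag{4}$$
Write $M$ in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_a$. Assign the entry $(a,b)$ to the smallest available height $B$ with $B\max(\lambda_a,\lambda_b)\ge1$. This splits $M$ into symmetric matrices $M_B$. We average the estimates for $M_B$ over the units of height $B$, and return the sum of these averages.

### 3.1 Analysis

**Lemma 1.** *For any guide, the estimate has mean $\operatorname{tr}(MVV^T)$ and variance at most $\frac{480}{h}\operatorname{tr}(M^2\Lambda)\,F_2^2$.*

*Proof.* Scale so that $F_2=1$. Let $Z$ be the estimate of one unit of height $B$ for a symmetric matrix $X$. It is unbiased by (2) and (3). Given $y$, we have $\mathsf E[Z^2\mid y]=\operatorname{tr}(XWXW)$, where $W=\mathsf E[\hat y\hat y^T\mid y]$. This expression is monotone in $W\succeq0$, so (3) gives
$$\mathsf{Var}[Z\mid y]\le\tfrac4B\|y\|^2\,y^TX^2y+\tfrac4{B^2}\|y\|^4\operatorname{tr}X^2 .$$
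Take expectations using (2) and Cauchy–Schwarz, and add $\mathsf{Var}[y^TXy]$. We obtain
$$\mathsf{Var}[Z]\le2\operatorname{tr}(X\rho X\rho)+\tfrac{12}B\operatorname{tr}(X^2\rho)+\tfrac{12}{B^2}\operatorname{tr}X^2\le12\sum_{a,b}X_{ab}^2\big(\lambda_a+\tfrac1B\big)\big(\lambda_b+\tfrac1B\big).$$

Averaging over the units multiplies the variance by at most $B/h$. If $(a,b)$ is assigned to $B$ and $\lambda=\max(\lambda_a,\lambda_b)$, then $1\le B\lambda\le5$ by (4). Hence
$$B\big(\lambda_a+\tfrac1B\big)\big(\lambda_b+\tfrac1B\big)\le4B\lambda^2\le20(\lambda_a+\lambda_b).$$
Different heights are independent, and $\sum_{a,b}M_{ab}^2(\lambda_a+\lambda_b)=2\operatorname{tr}(M^2\Lambda)$. The lemma follows. □

## 4 Algorithm Sparse Dyadic

Let $L=\log n$ and $1/n\le\epsilon\le1/L$. Each dyadic level will need about $\log L$ heights. We pay for them by keeping only one level in every $\log L$.

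Put $a=\lceil\log L\rceil$ and $q=2^a$, and keep the levels $0,a,2a,\ldots$. By the base-$q$ expansion of $t$, a prefix $[1,t]$ is a disjoint union of fewer than $q$ intervals from each kept level. We call these $O(L^2)$ intervals its *pieces*.

At each kept level we use the structure of Section 3 with $B_0=1$, $B_1=q^2$ and $h=c\epsilon^{-2}$, where $c$ is a large constant. Column $i$ of $V$ is $f_i$ times the unit vector of the interval that contains $i$. Thus $\rho$ is diagonal, with entries $w_I=F_2(I)/F_2$. The query matrix is the coordinate projection onto the pieces at that level.

For the guide, each kept level has $O(\log\frac1\epsilon)$ further hash tables. Each table maps the intervals pairwise independently to $B_1$ buckets. Each bucket holds a constant-size AMS estimator for the second moment of its items. We also keep a constant-factor estimate of $F_2$ that fails with probability at most $\epsilon^2/2$.

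### 4.1 Analysis

With probability $0.95$, the second moment of the bucket of $I$ lies between $w_IF_2$ and $(w_I+20/B_1)F_2$. Taking the median over the tables and rescaling gives numbers $\tilde w_I$ with
$$w_I\le\tilde w_I\le O(w_I+1/B_1).$$
Since $L^2\le\epsilon^{-2}$, this holds for all pieces of a fixed prefix with probability at least $1-\epsilon^2$.

Let $\Lambda$ be diagonal, with entry $\min(1,\tilde w_I+1/B_1)$ at a piece $I$ and entry $1$ elsewhere. It satisfies (4). The pieces are disjoint, so by Lemma 1 the sum over the levels is an unbiased estimate of $F_2([1,t])$ with variance
$$O\Big(\frac{F_2^2}{h}\sum_{\text{pieces }I}\big(w_I+q^{-2}\big)\Big)=O(F_2^2/h). \tag{5}$$
The number of counters is $O\big(\frac La(ha+L^2\log\frac1\epsilon)\big)$. This is $O(\epsilon^{-2}L)$, because $\log(1/\epsilon)/\log L\le\epsilon^{-2}/L^2$.

**Theorem 1.** *For $1/n\le\epsilon\le1/\log n$, the problems $\mathrm{RangeSum}_2(\epsilon)$ and $\mathrm{Quantile}_2(\epsilon)$ can be solved with $O(K\log^2n)$ bits.*

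*Proof.* In both problems the correct answers form an interval. It therefore suffices to succeed with probability $2/3$ and take the median of $O(\log\frac1\delta)$ copies. Each counter and each seed takes $O(\log n)$ bits. A range is a difference of two prefixes, so range sums follow from (5) and Chebyshev's inequality.

For quantiles, we also keep an estimate $\hat F_2=(1\pm\epsilon/8)F_2$, correct with probability $0.99$, and $\lceil100/\epsilon\rceil$ samplers. The samplers take $O(\epsilon^{-1}L^3)=O(\epsilon^{-2}L^2)$ bits. Treating them as exact changes probabilities by $o(1)$. Let $Z_t$ be the estimate for $[1,t]$. We return any sampled $t$ that passes the test
$$Z_{t-1}\le(\varphi+\epsilon/2)\hat F_2\quad\text{and}\quad Z_t\ge(\varphi-\epsilon/2)\hat F_2 .$$
All the guides involved are valid with probability $1-O(\epsilon)$.

Let $d(t)$ be the distance from $\varphi$ to the interval $[F_2([1,t-1])/F_2,\ F_2([1,t])/F_2]$. Then $t$ is correct exactly when $d(t)\le\epsilon$. The items with $d(t)\le\epsilon/8$ carry at least an $\epsilon/8$ fraction of $F_2$, so one of them is sampled with probability $0.99$. By (5), the first such sample fails the test with probability $O(1/c)$.

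An item with $d(t)>\epsilon$ passes only if one of its estimates errs by at least $d(t)F_2/4$. This has probability $O(1/(h\,d(t)^2))$. For $j\ge1$, consider the items with $j\epsilon<d(t)\le(j+1)\epsilon$. On each side of $\varphi$, all but the outermost of them together carry at most an $\epsilon$ fraction of $F_2$. So the expected number of distinct sampled items in this group is $O(1)$. A wrong item therefore passes with probability $\sum_jO(1/(cj^2))=O(1/c)$. □

## 5 Algorithm Protocol Sketch

In this section we turn a quantum protocol into a classical sketch. The idea is to use Alice's state $\rho_u$ as the covariance with which items of attribute $u$ enter the sketch. The bound $\rho_u\preceq4^QI/D$ then means that $O(Q)$ heights suffice. The error of the protocol is removed by a telescoping sum, as in multilevel Monte Carlo [8].

Take the matrices of Fact A with $Q=Q(\mathcal S)$. For a suitable constant $c$, the majority of $cr$ repetitions errs with probability at most $4^{-r}$. Put $\rho_u^{(r)}=\rho_u^{\otimes cr}$ and $D_r=D^{cr}$. For the query $S$, let $0\preceq M_r\preceq I$ be the accepting operator of this majority, and let $M_0=0$. We regard $M_{r-1}$ as acting on the first $c(r-1)$ of the $cr$ factors. Let $r^*=\lceil\log|U|\rceil$, and let $h$ be a large constant multiple of $\epsilon^{-2}$.

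For $r=1,\ldots,r^*$, stage $r$ is a structure from Section 3. Its matrix $V$ has one block of columns $f_i\,(\rho_u^{(r)})^{1/2}$ for each item $i$, where $u$ is the attribute of $i$. Its parameters are
$$h_r=2^{-r}h,\qquad B_0=\max(1,\,4^{-crQ}D_r),\qquad B_1=4^rD_r,$$
and it is queried with $M_r-M_{r-1}$.

For each $u$ we also keep two independent AMS estimators of $F_2(\{u\})$. The first has relative error $1/3$ with probability $1-1/(100|U|)$. The second is unbiased and has $\lceil h/|U|\rceil$ counters.

### 5.1 Analysis

Put $w_u=F_2(\{u\})/F_2$. At stage $r$ we have $\rho=\sum_uw_u\rho_u^{(r)}$. With probability $0.99$, the first estimators give numbers with $w_u\le\tilde w_u\le4w_u$ for all $u$. Then $\Lambda=\sum_u\tilde w_u\rho_u^{(r)}+I/B_1$ satisfies (4).

Since $0\preceq M_r\preceq I$, we have $\operatorname{tr}\big((M_r-1_S(u)I)^2\rho_u^{(r)}\big)\le4^{-r}$. The inequality $(X-Y)^2\preceq2X^2+2Y^2$ gives $\operatorname{tr}\big((M_r-M_{r-1})^2\rho_u^{(r)}\big)\le10\cdot4^{-r}$. Therefore
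$$\operatorname{tr}\big((M_r-M_{r-1})^2\Lambda\big)\le40\cdot4^{-r}+D_r/B_1=41\cdot4^{-r}.$$
By Lemma 1, stage $r$ has variance $O(2^{-r}F_2^2/h)$.

The means of the stages add up to $F_2(S)-\sum_ue_uF_2(\{u\})$, where
$$e_u=1_S(u)-\operatorname{tr}\big(M_{r^*}\rho_u^{(r^*)}\big)$$
is known and $|e_u|\le1/|U|$. We add the estimate of $\sum_ue_uF_2(\{u\})$ given by the second AMS estimators. Its variance is at most $2F_2^2/h$. The result is unbiased and has variance $O(F_2^2/h)$.

The number of counters is $O\big(h+\sum_r2^{-r}h\,rQ\big)+c_{\mathcal S}=O(Qh)+c_{\mathcal S}$, where $c_{\mathcal S}$ depends only on the family and includes the description of the protocol. For small enough $\epsilon$, both $c_{\mathcal S}$ and all the $D_r$ are at most $\epsilon^{-2}\le n$. Rounding the fixed matrices to $O(\log n)$ bits per entry then changes the estimate by at most $F_2/n$. Chebyshev's inequality and a median of copies give the following.

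**Theorem 2.** *For every family $\mathcal S$ there is $\epsilon_{\mathcal S}>0$ such that, for $\epsilon\le\epsilon_{\mathcal S}$ and under (1), $\mathrm{PredicateSum}_2(\mathcal S,\epsilon)$ is solved by a linear sketch of $O(Q(\mathcal S)\,K\log n)$ bits.* □

## 6 Lower bound for ranges and quantiles

### 6.1 From memory states to matrices

We first show that, on Gaussian inputs, any algorithm can be simulated from a few linear measurements. Let $[x]$ denote $x$ rounded coordinatewise to the nearest integers.

**Lemma 2.** *Let $\mathcal A$ be a streaming algorithm with $s$ bits of memory. There are an integer $m=O(1+s/\log n)$, a random $m\times n$ matrix $A$ of rank $m$ that takes finitely many values, and a randomized simulator, with the following property. Let $x\sim N(0,\Sigma)$ be independent of $A$, where $\Sigma\succeq n^8I$ and $\operatorname{tr}\Sigma\le3n^{12}$. Given only $A$, $Ax$ and a query, the simulator produces an answer within total variation distance $3/n$ of the answer of $\mathcal A$ on a certain random stream. This stream has frequency vector $[x]$, is independent of the random string of $\mathcal A$, and is legal whenever $\|x\|\le n^7$.*

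*Proof.* Let $R=n^{15}$. Let $y_1,\ldots,y_R$ be independent copies of $[g]$, where $g\sim N(0,4n^2I)$ is conditioned on $\|g\|\le4n^{3/2}$. The conditioning event has probability at least $3/4$, and $\|y_r\|\le5n^{3/2}$.

The stream consists of blocks of $n$ records. They add $y_1,\ldots,y_R$ and finally $[x-\sum_ry_r]=[x]-\sum_ry_r$. This stream has the stated properties.

Let $\Pi$ consist of the random string and the memory states after each of the first $R$ blocks. The answer is a function of $\Pi$, $x-\sum_ry_r$ and the query. Let $Y_r$ be the set of values of $y_r$ that lead from the $(r-1)$th state to the $r$th. Given $\Pi$, the $y_r$ are independent, and each has its prior law conditioned on $Y_r$. Let $\mu_r$ and $C_r$ be the conditional mean and covariance, and put $C=\sum_rC_r$.

Put $p=2^{-s}/(nR)$. There are at most $2^s$ states, so with probability at least $1-1/n$ every $Y_r$ has prior probability at least $p$. Fix such a $\Pi$.

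*Step 1: $C$ has few small eigenvalues.* Let $P$ project onto the eigenvectors of $C$ with eigenvalue below $R$, and let $d$ be its rank. Since $\operatorname{tr}(PC)\le nR$, some $r$ has $\operatorname{tr}(PC_r)\le n$. By Markov's inequality, the event $\|P(y_r-\mu_r)\|\le2\sqrt n$ has conditional probability at least $3/4$, and hence prior probability at least $3p/4$.

On this event $Pg$ lies in a fixed $d$-dimensional cube of side $5\sqrt n$. That has probability at most
$$\frac43\Big(\frac{5\sqrt n}{2n\sqrt{2\pi}}\Big)^d\le\frac43\,n^{-d/2}.$$
Hence $d\le m:=\min\big(n,\lceil2\log(2/p)/\log n\rceil\big)$.

Choose $A$ with $m$ orthonormal rows whose span contains the range of $P$. Then $C\succeq R(I-A^TA)$. For the remaining values of $\Pi$, take a fixed $A$. The matrix $A$ is a function of the sets $Y_r$, so it takes finitely many values.

*Step 2: the blocks act as Gaussian noise.* Following Lindeberg, in $x-\sum_r(y_r-\mu_r)$ we replace $y_r-\mu_r$ by $N(0,C_r)$ for $r=1,2,\ldots$ in turn. Put $\Gamma_r=\Sigma+C_1+\cdots+C_r$. Before replacement $r$, the Gaussian part has covariance $\Gamma_{r-1}$.

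Let $\zeta=\Gamma_{r-1}^{-1/2}(y_r-\mu_r)$. Then $\|\zeta\|\le\beta:=10n^{-5/2}$, and $t_r:=\mathsf E\|\zeta\|^2\le\beta^2$. Let $\zeta'$ be a centered Gaussian with the covariance of $\zeta$. The standard Gaussian density shifted by $v$ differs in $L^1$ from its second-order Taylor expansion in $v$ by at most $\|v\|^3$. The first two moments of $\zeta$ and $\zeta'$ agree, so the replacement costs at most
$$\mathsf E\|\zeta\|^3+\mathsf E\|\zeta'\|^3\le\beta t_r+3t_r^{3/2}\le4\beta t_r$$
in total variation.

Moreover, $\ln\det\Gamma_r-\ln\det\Gamma_{r-1}\ge\ln(1+t_r)\ge t_r/2$, and $\Gamma_R\preceq(1+R)\Sigma$. Thus $\sum_rt_r\le2n\ln(1+R)$. The total cost is at most $8\beta n\ln(1+R)\le1/n$.

*Step 3: only $Ax$ matters.* We have replaced $x-\sum_ry_r$ by $x+N(0,C)-\sum_r\mu_r$. Since $C\succeq R(I-A^TA)$, replacing $x$ here by $A^TAx$ costs at most $\mathsf E\|x\|/\sqrt R\le1/n$.

The simulator draws $\Pi$ conditionally on $A$, and draws $A^TAx+N(0,C)-\sum_r\mu_r$. It rounds this vector and feeds it to $\mathcal A$, starting from the last state in $\Pi$. The three losses add up to at most $3/n$. □

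### 6.2 Curvature of the log-determinant

Call a pair of nonnegative vectors $\mu_0,\mu_1$ on $U$ *split* if some $S\in\mathcal S$ contains the support of $\mu_1$ and avoids that of $\mu_0$. By taking a median of a constant number of copies, we may assume that $\delta\le1/400$.

**Lemma 3.** *Assume (1) and $\epsilon\le\epsilon_0$. Suppose that $\mathcal A$ solves $\mathrm{PredicateSum}_2(\mathcal S,\epsilon)$, and let $m$ be as in Lemma 2. There are a number $\gamma=\Theta(K/m)$ and positive definite matrices $G_u$, $u\in U$, of a common size $D$, such that $\Phi(w)=\frac1D\ln\det\sum_uw_uG_u$ satisfies*
$$\Phi\Big(\bar w+\frac{\mu_0+\mu_1}2\Big)-\frac{\Phi(\bar w+\mu_0)+\Phi(\bar w+\mu_1)}2\ \ge\ \gamma \tag{6}$$
*for every probability vector $\bar w$ and every split pair with $|\mu_0|\le1$ and $\frac1{12}\le|\mu_1|\le1$.*

*If $\mathcal A$ instead solves $\mathrm{Quantile}_2(\epsilon)$ on the lexicographically ordered domain, the same holds for the family of prefixes of $U$ and split pairs with $|\mu_0|=|\mu_1|=1$.*

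*Proof.* Let $T=n^{12}$, and let $P_u$ project onto the coordinates with attribute $u$. Put
$$\Sigma_u=n^8I+(T/N)P_u,\qquad\Sigma_w=\sum_uw_u\Sigma_u .$$
Lemma 2 applies to $\Sigma_w$ whenever $1\le|w|\le2$.

For $x\sim N(0,\Sigma_w)$ and $f=[x]$, with probability at least $1-1/n$ we have
$$|F_2(S)-w(S)T|\le\epsilon T/5\qquad\text{for all }S\subseteq U. \tag{7}$$
Indeed, the term $(T/N)P_u$ contributes $w_uT\chi_N^2/N$ to attribute $u$. By (1), each ratio $\chi^2_N/N$ lies in $1\pm\epsilon/20$, except with probability $2e^{-N\epsilon^2/3200}\le2n^{-3}$. The term $n^8I$ and the rounding move the vector by at most $3n^{9/2}$, except with probability $e^{-\Omega(n)}$. This changes each $F_2(S)$ by at most $10n^{-3/2}T\le\epsilon T/10$.

Suppose that $w'(S)-w(S)\ge6\epsilon$ for some $S\in\mathcal S$. Under (7) the stream is legal, and a correct answer for $S$ is less than $3\epsilon T$ away from $w(S)T$. So the answer tells $w$ from $w'$. For quantiles we have $|w|=|w'|=2$, and (7) gives $|F_2(S)/F_2-w(S)/2|<\epsilon/2$. A correct answer for $\varphi=(w(S)+w'(S))/4$ then lies in the prefix $S$ under $w'$, and outside it under $w$.

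By Lemma 2, there is thus a test based on $(A,Ax)$ whose two error probabilities add up to at most $2(\delta+4/n)\le10\delta$. Given $A$, let $\pi$ and $\pi'$ be the two Gaussian densities of $Ax$. Then $\mathsf E_A\int\min(\pi,\pi')\le10\delta$. By Cauchy–Schwarz,
$$\Big(\int\sqrt{\pi\pi'}\Big)^2\le2\int\min(\pi,\pi').$$
Put $\phi(w)=\mathsf E_A\ln\det(A\Sigma_wA^T)$. Bhattacharyya's formula for Gaussians and Jensen's inequality give
$$\phi\Big(\frac{w+w'}2\Big)-\frac{\phi(w)+\phi(w')}2=\mathsf E_A\Big[-2\ln\int\sqrt{\pi\pi'}\Big]\ \ge\ \ell:=\ln\frac1{20\delta}. \tag{8}$$

Let $k=\lfloor1/(72\epsilon)\rfloor$, and for $0\le i\le2k$ put
$$w_i=\bar w+\big(1-\tfrac i{2k}\big)\mu_0+\tfrac i{2k}\mu_1.$$
For the splitting set $S$ we have $w_{i+1}(S)-w_{i-1}(S)=|\mu_1|/k\ge6\epsilon$. By (8), the sequence $\phi(w_i)+\ell i^2$ is concave. Hence
$$\phi(w_k)-\tfrac12\big(\phi(w_0)+\phi(w_{2k})\big)\ge k^2\ell=\Theta(K).$$

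Finally, let $G_u$ be block diagonal with blocks $A\Sigma_uA^T$, where each value of $A$ is repeated in a proportion close to its probability. Then $\Phi$ can be made arbitrarily close to $\phi/m$, uniformly on $1\le|w|\le2$. We take $\gamma=k^2\ell/(2m)$. □

A *splitting tree* is a complete binary tree whose leaves are elements of $U$. At every internal node, some $S\in\mathcal S$ must contain all the leaves of one subtree and none of the other. These are Littlestone's trees [19] for the dual family.

**Lemma 4.** *In either case of Lemma 3, if there is a splitting tree of depth $L$, then $L\gamma\le\ln2$.*

*Proof.* Let $\mu_v$ be the uniform distribution on the leaves below $v$. Put $\bar w=\mu_{\rm root}$ and $\psi(v)=\Phi(\bar w+\mu_v)$. By (6), every internal node has a child at which $\psi$ is smaller by at least $\gamma$. At the root, $\psi=\Phi(2\bar w)=\Phi(\bar w)+\ln2$. At every leaf, $\psi\ge\Phi(\bar w)$. □

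Lemma 4 gives $m=\Omega(KL)$. Since $K\ge\epsilon_0^{-2}$ exceeds any required constant, the bound $m=O(1+s/\log n)$ yields $s=\Omega(KL\log n)$.

To apply this to ranges, cut $[1,n]$ into $2^L$ equal intervals, with $L=\lfloor\frac14\log n\rfloor$, and take these as the attribute values. Condition (1) holds for $\epsilon\ge n^{-1/3}$. The dyadic tree is a splitting tree for the prefixes. We have proved the following.

**Theorem 3.** *For $n^{-1/3}\le\epsilon\le\epsilon_0$, every algorithm for $\mathrm{RangeSum}_2(\epsilon)$ or $\mathrm{Quantile}_2(\epsilon)$ uses $\Omega(K\log^2n)$ bits. If also $\epsilon\le1/\log n$, both problems have space complexity $\Theta(K\log^2n)$.* □

The same tools settle a matrix problem. Deciding whether a vector in $\mathbb R^d$ lies in a subspace or in its orthogonal complement takes $O(\log d)$ qubits but $\Omega(d^{1/3})$ classical bits [16]. At high accuracy, the overhead for the corresponding streaming queries is the quantum one.

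**Corollary 1.** *Let the stream update the entries of a $d\times N$ matrix $X$, where $d\ge2$, $n=dN$ satisfies (1), and $\epsilon\le\min(\epsilon_0,d^{-3/2})$. Estimating $\|PX\|_F^2$ within $\epsilon\|X\|_F^2$, for an orthogonal projection $P$ given after the stream, has space complexity $\Theta(K\log d\log n)$ bits.*

*Proof.* Coordinate projections have a splitting tree of depth $\lfloor\log d\rfloor$, which gives the lower bound. For the upper bound, use Section 3 with $V=X$, $B_0=1$, $d\le B_1<2d$ and $h=O(\epsilon^{-2})$.

For the guide, store $O(d^2)$ independent vectors $y=X\xi$. In coordinates in which $XX^T$ is the identity on its range, (2) gives $\mathsf E\|y\|^4\le3d^2$. So with probability $0.99$, the average of $yy^T$ is within $1/3$ of the identity in Frobenius norm. This yields a matrix $\tilde\rho$ with $\rho\preceq\tilde\rho\preceq4\rho$.

Then $\Lambda=\tilde\rho+I/B_1$ satisfies (4), and $\operatorname{tr}(P\Lambda)\le5$. Lemma 1 applies, with $O(h\log d+d^3)=O(\epsilon^{-2}\log d)$ counters. A median of copies completes the proof. □

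## 7 Lower bound for arbitrary predicates

Splitting trees need not be deep when $Q(\mathcal S)$ is large. In this section we build a quantum protocol directly from the matrices $G_u$. After normalization they are states, but large eigenvalues make a state expensive to send. We show that the eigenvalues above $2^{O(1/\gamma)}$ can be dropped while keeping a constant fraction of the curvature.

We first extend (6). Replace each $G_u$ by $G_u\oplus I_D$, and again call the size $D$. This replaces $\Phi(w)$ by the average of the two concave functions $\Phi(w)$ and $\ln|w|$. Suppose that $|\mu_0|+|\mu_1|\in[\frac14,1]$ and $|\mu_1|<\frac1{12}$. Then $|\mu_0|-|\mu_1|\ge\frac1{12}$, so $\ln|w|$ contributes a positive constant to the left side of (6). Also $\gamma\le\ln2$, by Lemma 4 with $L=1$. After reducing $\gamma$ by a constant factor, we may therefore assume that *(6) holds for every split pair with $|\mu_0|+|\mu_1|\in[\frac14,1]$.*

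A *$k$-scheme* consists of a power of two $D'$, states $\rho_u\preceq2^kI/D'$, and symmetric matrices $Y_S$, all of size $D'$. Its *payoff* at $(S,u)$ is
$$\chi_S(u)\operatorname{tr}(Y_S\rho_u)-\operatorname{tr}(Y_S^2\rho_u),\qquad\text{where }\chi_S(u)=2\cdot1_S(u)-1 .$$

**Lemma 5.** *Let $k=\lfloor36/\gamma\rfloor+2$. For every distribution $\nu$ on $\mathcal S\times U$, some $k$-scheme has expected payoff at least $\gamma/12$.*

*Proof.* Let $\bar w$ be the marginal of $\nu$ on $U$. A common congruence of the $G_u$ changes $\Phi$ by a constant, so we may assume that $\sum_u\bar w_uG_u=I$. Write $\tau=\frac1D\operatorname{tr}$. For positive semidefinite matrices, put
$$\Psi(W)=\tau\big(\ln(I+W)\big),\qquad\operatorname{gap}(W_0,W_1)=\Psi\Big(\frac{W_0+W_1}2\Big)-\frac{\Psi(W_0)+\Psi(W_1)}2 .$$
The function $\Psi$ is monotone, concave and subadditive. Its second derivative in a direction $Z$ is $-\tau\big(((I+W)^{-1}Z)^2\big)\ge-\tau(Z^2)$.

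Put $t_u=1+\tau(G_u)$ and $H_u=G_u/t_u$. Then $\tau(H_u)\le1$. Also $\mathsf E\,t_u=2$, so $\mathsf E[1/t_u]\ge1/2$.

*Step 1: curvature on samples.* Let $b$ be a power of two. Draw $S$ from $\nu$, and draw $u_1,\ldots,u_b$ independently from $\nu(\cdot\mid S)$. Give $u_i$ the weight $1/(b\,t_{u_i})$. Put this weight in $\mu_1$ if $u_i\in S$, and in $\mu_0$ otherwise.

The total weight is at most $1$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. For $j\in\{0,1\}$, put
$$\hat W_j=\frac1b\sum_{i:\,1_S(u_i)=j}H_{u_i}.$$
Since the gap is nonnegative, (6) gives
$$\mathsf E\operatorname{gap}(\hat W_0,\hat W_1)\ge\gamma/3. \tag{9}$$

*Step 2: truncation.* Write $H_u=H_u^{\le}+H_u^{>}$, according to whether the eigenvalues are at most $b$ or greater than $b$. Define $\hat W_j^\le$ like $\hat W_j$, with $H_u^\le$ in place of $H_u$, and put $W_j=\mathsf E[\hat W_j^\le\mid S]$. Concavity, monotonicity and subadditivity give
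$$\Psi\Big(\frac{W_0+W_1}2\Big)\ \ge\ \mathsf E\Big[\Psi\Big(\frac{\hat W_0+\hat W_1}2\Big)-b\,\Psi(H_u^>/b)\ \Big|\ S\Big].$$
The bound on the second derivative, the independence of the samples and monotonicity give
$$\Psi(W_j)\ \le\ \mathsf E\Big[\Psi(\hat W_j)+\tfrac1b\,\tau\big((H_u^\le)^2\big)\ \Big|\ S\Big].$$
Together with (9), these show that $\mathsf E\operatorname{gap}(W_0,W_1)\ge\gamma/3-e_b$, where
$$e_b=\mathsf E\Big[\tfrac1b\,\tau\big((H_u^\le)^2\big)+b\,\Psi(H_u^>/b)\Big].$$

An eigenvalue $\lambda$ of $H_u$ contributes $\lambda^2/b$ when $b\ge\lambda$, and $b\ln(1+\lambda/b)\le\sqrt{b\lambda}$ when $b<\lambda$. Over all powers of two $b$, these contributions add up to at most $6\lambda$. Hence $\sum_be_b\le6\,\mathsf E\,\tau(H_u)\le6$. Some $b\le2^{36/\gamma}$ therefore has $e_b\le\gamma/6$. For this $b$,
$$\mathsf E\operatorname{gap}(W_0,W_1)\ge\gamma/6. \tag{10}$$

*Step 3: the scheme.* For each $S$, put
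$$X_j=I+W_j,\qquad Z_S=X_0^{-1}-X_1^{-1},\qquad J_S=\tau\big(Z_S(W_1-W_0)\big).$$
Bounding $\Psi$ at the midpoint by the average of its tangents at $W_0$ and $W_1$ gives $\operatorname{gap}(W_0,W_1)\le J_S/4$. Since $W_1-W_0=X_0Z_SX_1$ and $X_0,X_1\succeq I$, we also have
$$J_S=\tau(Z_SX_0Z_SX_1)\ge\tau(Z_S^2X_j)\ge\tau(Z_S^2W_j),\qquad j=0,1.$$

In dimension $2D$, define
$$\rho_u=\tfrac1D\Big(H_u^\le\oplus\big(1-\tau(H_u^\le)\big)I\Big),\qquad Y_S=\tfrac14Z_S\oplus0 .$$
Each $\rho_u$ is a state with $\rho_u\preceq(b/D)I$. Padding with zeros to a power of two gives a $k$-scheme. Given $S$, its expected payoff is
$$\tfrac14J_S-\tfrac1{16}\tau\big(Z_S^2(W_0+W_1)\big)\ \ge\ \tfrac18J_S\ \ge\ \tfrac12\operatorname{gap}(W_0,W_1).$$
The lemma follows from (10). □

**Theorem 4.** *For every family $\mathcal S$ and every $\epsilon\le\epsilon_0$, under (1), any algorithm for $\mathrm{PredicateSum}_2(\mathcal S,\epsilon)$ uses $\Omega\big(\sqrt{Q(\mathcal S)}\;K\log n\big)$ bits.*

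*Proof.* The set $\mathcal S\times U$ is finite. By Lemma 5 and the minimax theorem, some finite mixture of $k$-schemes has payoff at least $\eta=\gamma/13$ at every $(S,u)$. We may take its probabilities to be dyadic rationals, so that the players can sample it by measuring EPR pairs.

The players sample $r=\lceil10/\eta\rceil$ schemes independently. The tensor product of Alice's $r$ states is at most $2^{kr}$ times the maximally mixed state. By Fact B, she can give it to Bob with $kr+4$ bits. Bob measures the observable $Y_S$ on each factor, and answers "$u\in S$" if the sum of the outcomes is positive.

Multiplied by $\chi_S(u)$, the outcomes are independent copies of a variable $\omega$ with $\mathsf E\,\omega\ge\eta+\mathsf E\,\omega^2$. By Chebyshev's inequality, their sum is nonpositive with probability at most
$$\frac{\mathsf E\,\omega^2}{r(\mathsf E\,\omega)^2}\le\frac1{r\eta}\le\frac1{10}.$$
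The total error is below $1/3$, so $Q(\mathcal S)\le kr+4=O(\gamma^{-2})$. Since $\gamma=\Theta(K/m)$, we get $m=\Omega(K\sqrt{Q(\mathcal S)})$. As in Section 6, $s=\Omega(m\log n)$. □

## 8 Conclusions

For $n^{-1/3}\le\epsilon\le1/\log n$, naming a range after a general stream has ended multiplies the cost of $F_2$ estimation by $\Theta(\log n)$, and a thinned dyadic structure attains this bound. For an arbitrary family of predicates, at sufficiently small $\epsilon$ and under (1), the factor lies between $\Omega(\sqrt Q)$ and $O(Q)$. Prefixes attain the upper end.

We have not determined the best exponent in Theorem 4, the best threshold $\epsilon_{\mathcal S}$, or the cost of ranges for $\epsilon>1/\log n$. Our proofs also do not cover the $F_1$-based sums $\sum_{i\in I}|f_i|$. They rely on the second moment of a Gaussian vector being linear in its covariance.

## References

1. N. Alon, Y. Matias and M. Szegedy. "The space complexity of approximating the frequency moments". *J. Comput. Syst. Sci.*, 58(1), 1999.
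2. C. H. Bennett, P. Hayden, D. Leung, P. Shor and A. Winter. "Remote preparation of quantum states". *IEEE Trans. Inf. Theory*, 51(1), 2005.
3. V. Braverman, R. Krauthgamer and L. F. Yang. "Universal streaming of subset norms". arXiv:1812.00241.
4. J. Bulánek, R. Kumar, R. Meka, J. Nelson and T. Sarlós. "A matrix factorization approach in turnstile streaming". arXiv:2607.28819, 2026.
5. M. Charikar, K. Chen and M. Farach-Colton. "Finding frequent items in data streams". In *Proc. ICALP*, 2002.
6. G. Cormode and S. Muthukrishnan. "An improved data stream summary: the count-min sketch and its applications". *J. Algorithms*, 55(1), 2005.
7. S. Ganguly, A. N. Singh and S. Shankar. "Finding frequent items over general update streams". In *Proc. SSDBM*, 2008.
8. M. B. Giles. "Multilevel Monte Carlo path simulation". *Operations Research*, 56(3), 2008.
9. D. Gosset and J. Smolin. "A compressed classical description of quantum states". In *Proc. TQC*, 2019.
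10. E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu and S. Zhou. "Lifting linear sketches: optimal lower bounds and adversarial robustness". In *Proc. STOC*, 2025.
11. K. Hosseini, S. Lovett and G. Yaroslavtsev. "Optimality of linear sketching under modular updates". In *Proc. CCC*, 2019.
12. R. Jayaram and D. P. Woodruff. "Perfect $L_p$ sampling in a data stream". In *Proc. FOCS*, 2018.
13. T. S. Jayram and D. P. Woodruff. "Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error". *ACM Trans. Algorithms*, 9(3), 2013.
14. C. Jiang, Y. Liu and H. Yu. "Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams". Preprint, 2026.
15. D. M. Kane, J. Nelson and D. P. Woodruff. "On the exact space complexity of sketching and streaming small norms". In *Proc. SODA*, 2010.
16. B. Klartag and O. Regev. "Quantum one-way communication can be exponentially stronger than classical communication". In *Proc. STOC*, 2011.
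17. K. G. Larsen, J. Nelson, H. L. Nguyen and M. Thorup. "Heavy hitters via cluster-preserving clustering". In *Proc. FOCS*, 2016.
18. Y. Li, H. L. Nguyen and D. P. Woodruff. "Turnstile streaming algorithms might as well be linear sketches". In *Proc. STOC*, 2014.
19. N. Littlestone. "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm". *Machine Learning*, 2(4), 1988.
20. L. Wang, G. Luo, K. Yi and G. Cormode. "Quantiles over data streams: an experimental study". In *Proc. SIGMOD*, 2013.
21. D. P. Woodruff, S. Xie and S. Zhou. "Perfect sampling in turnstile streams beyond small moments". arXiv:2504.07237, 2025.
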